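\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,booktabs}
\usepackage[margin=1in]{geometry}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\def\cAI{{\rm cAI}}
\def\IC{{\rm IC}}
\def\ii{{\rm i}}
\def\dd{{\rm d}}
\def\vt{\vartheta}
\def\ep{\varepsilon}
\def\Nc{{\cal N}}
\def\Wc{{\cal W}}
\def\Ec{{\cal E}}
\def\Kc{{\cal K}}
\def\yt{{\tilde y}}
\def\Xt{{\widetilde X}}
\def\Zt{{\widetilde Z}}
\def\Rt{{\widetilde R}}
\def\Lt{{\widetilde L}}

\title{The smallest attainable bias in estimating conditional Akaike information under covariate shift without normality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study estimation of the conditional Akaike information of a linear mixed model that is to be used at new covariate values.
Under normality and known variance ratios, the criterion of Kawakubo, Sugasawa and Kubokawa has bias $O(n^{-2})$ for overspecified candidates and $O(n^{-1})$ for underspecified ones.
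We give a criterion with bias $O(e^{-c\sqrt n})$ for both kinds of candidate, and we allow the distributions of the random effects and the errors, including their variances, to be unknown.
These distributions need only bounded fourth moments and, for the errors, a bounded density.
For the nested error regression model of small area estimation, we prove that every estimator has maximum bias at least $e^{-C\sqrt n}$.
Hence no exactly unbiased criterion exists there, and the order $\sqrt n$ of the exponent is optimal.
\end{abstract}

\section{Introduction}
\label{sec:int}

A linear mixed model is often fitted in order to predict further responses from the clusters that were sampled.
For this purpose Vaida and Blanchard (2005) introduced the conditional Akaike information (cAI).
Let $y$ be the data and $\yt$ a future response with the same random effects $b$, and let $g_j(\yt|b,\beta_j,\sigma^2)$ be the normal conditional density of $\yt$ in candidate model $j$.
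Then
\begin{equation}
\label{eqn:def}
\cAI=-2E\big[\log g_j(\yt|\hat b_j,\hat\beta_j,\hat\sigma_j^2)\big],
\end{equation}
where the expectation is over the true joint distribution of $(y,\yt)$.
A conditional AIC is an estimator of (\ref{eqn:def}) with little or no bias.
Later versions include those of Liang et al.\ (2008), Greven and Kneib (2010), Kawakubo and Kubokawa (2014) and Zheng et al.\ (2024).

The closest work to ours is Kawakubo, Sugasawa and Kubokawa (2018), hereafter KSK.
They let the covariates of $\yt$ differ from those of $y$, as happens in small area estimation, and they allow the candidate to omit relevant variables.
Their analytic criterion has bias $O(n^{-1})$, and a bootstrap step lowers this to $O(n^{-2})$ for candidates that contain the true model.
Both results assume normality and covariance matrices known up to one common scalar.
Prediction at new covariates in mixed models is also treated by Rabinowicz and Rosset (2020) and by Sarkar et al.\ (2026).
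The latter estimate a predictive Kullback--Leibler risk consistently when the errors are normal and the random effects need not be.

Most work on higher-order bias correction concerns models without random effects.
Wakaki and Yanagihara (2025) study complete removal of the bias in normal multiple regression.
Without normality, Yanagihara et al.\ (2011) give a second-order correction for linear models, and Yanagihara and Fujisawa (2012) reach any fixed polynomial order by combining cross-validation criteria for an i.i.d.\ sample.
For mixed models, Yu et al.\ (2018) derive an asymptotic conditional criterion under misspecification, and Hall and Maiti (2006) estimate mean squared prediction errors with bias of polynomial order.
As far as we know, the smallest possible bias in estimating cAI has not been determined when the distributions are unknown.

This paper determines its order on the logarithmic scale.
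We construct a criterion whose bias is $O(e^{-c\sqrt n})$ uniformly over a nonparametric class, whether or not the candidate contains the true model.
It is the sum of a closed-form statistic and a correction of order one.
In the nested error regression model (NERM) of Battese et al.\ (1988), we also prove that no estimator, whatever its variance, has maximum bias below $e^{-C\sqrt n}$.

The construction uses several known devices.
Writing a ratio of quadratic forms as a Laplace integral is classical (Sawa, 1972).
The identity that separates two latent distributions is that of Kotlarski (1967), as used by Li and Vuong (1998).
We estimate a Taylor polynomial around a pilot value by products of independent estimators, for which see Koltchinskii and Li (2023) and the references there.
The lower bound starts from the fact that the mean of a statistic is a polynomial in the underlying distributions (Halmos, 1946).

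Section \ref{sec:setup} sets out the models and conditions.
Section \ref{sec:crit} evaluates cAI and presents the criterion.
Section \ref{sec:sae} treats small area estimation and gives the lower bound, and Section \ref{sec:dis} discusses limitations.
The proofs are collected in the Appendix.

\section{The variable selection problem}
\label{sec:setup}

\subsection{Candidate models}

Let $X$ ($n\times p$) and $\Xt$ ($m\times p$) be the nonrandom matrices of all explanatory variables for $y$ and $\yt$.
For $j\subseteq\{1,\dots,p\}$, let $X(j)$ and $\Xt(j)$ consist of the $p_j$ columns indexed by $j$.
Candidate $j$ is
$$
y=X(j)\beta_j+Zb+\ep,\qquad \yt=\Xt(j)\beta_j+\Zt b+\tilde\ep,
$$
with independent $b\sim\Nc(0,\sigma^2G)$, $\ep\sim\Nc(0,\sigma^2R)$ and $\tilde\ep\sim\Nc(0,\sigma^2\Rt)$.
As in the theorems of KSK, the positive definite matrices $G,R,\Rt$ are fixed.
Here they only define the fit and need not be correct.
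Put $\Sigma=ZGZ^\top+R$ and
$$
M=\Sigma^{-1}-\Sigma^{-1}X(j)\{X(j)^\top\Sigma^{-1}X(j)\}^{-1}X(j)^\top\Sigma^{-1}.
$$
The fit consists of the generalized least squares (GLS) estimator $\hat\beta_j$, the predictor $\hat b_j=GZ^\top My$, and
$$
D=\hat\sigma_j^2=y^\top My/n .
$$
Define the matrix $\Psi$ by $\Psi y=\Xt(j)\hat\beta_j+\Zt\hat b_j$.

\subsection{True model for the observed data and for prediction}

We assume that
\begin{equation}
\label{eqn:true}
y=X\beta+L\xi,\qquad \yt=\Xt\beta+\Lt\xi,
\end{equation}
where $L$ and $\Lt$ are known and $\xi=(\xi_1,\dots,\xi_\ell)^\top$ has independent components with mean zero.
Each index $l$ has a known type $r(l)\in\{1,\dots,\rho\}$.
Components of type $r$ have an unknown distribution $F_r$ with variance $\sigma_r^2$.
Type 1 represents the errors and the other types represent random effects.
We write $L_1$ for the columns of $L$ of type 1.
Candidate $j$ is overspecified if it contains the support of $\beta$, and underspecified otherwise.

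The standardized prediction error is $\Rt^{-1/2}(\yt-\Psi y)=B\beta+V\xi$, where
$$
B=\Rt^{-1/2}(\Xt-\Psi X),\qquad V=\Rt^{-1/2}(\Lt-\Psi L).
$$
Fix a constant $A\ge1$.
For $k=4,8$, let $\Theta_k$ be the set of all $\theta=(\beta,F_1,\dots,F_\rho)$ such that
$$
|\beta|\le A,\qquad \max_r\int x^k\,\dd F_r(x)\le A,\qquad F_1\text{ has a density bounded by }A.
$$
Then $\Theta_8\subseteq\Theta_4$.
The random effects may be discrete or degenerate.

\subsection{Conditions on the design}

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, and $\|\cdot\|_k$ for the $L^k$ norm of a random quantity.

\begin{itemize}
\item[(C1)] $p,\rho\le A$, $\ell\le An$, $\|B\|^2\le An$, $\|V\|\le A$, and
$$
A^{-1}\Sigma\le L_1L_1^\top\le LL^\top\le A\Sigma,\qquad A^{-1}nI\le X^\top\Sigma^{-1}X\le AnI.
$$
\item[(C2)] There are $\nu\ge n/A$ disjoint subsets of $\{1,\dots,\ell\}$, called cells.
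For each cell $u$ and each type $r$ there are known linear functions of $y$ that satisfy, for every $\beta$,
$$
\check\beta_u=\beta+J_u\xi,\qquad U_{ur}=a_{ur}^\top\xi,\qquad U^*_{ur}=a^{*\top}_{ur}\xi .
$$
Here $J_u,a_{ur},a^*_{ur}$ have norm at most $A$ and involve only the coordinates in cell $u$.
The supports of $a_{ur}$ and $a^*_{ur}$ share exactly one index; it has type $r$, and both vectors equal 1 there.
\end{itemize}

Condition (C1) fixes orders of magnitude.
Condition (C2) asks for enough replication to separate the $F_r$.
We verify both for the NERM in Section \ref{sec:sae}.
In the normal setting of KSK, (C2) holds automatically for any $Z$, $G$ and $R$.

\begin{lem}
\label{lem:normal}
Suppose the true $b,\ep,\tilde\ep$ are normal with covariance matrices $\sigma^2G,\sigma^2R,\sigma^2\Rt$, and that $p\le A$, $n>p$ and $X^\top\Sigma^{-1}X\ge A^{-1}nI$.
Then there is a representation {\rm(\ref{eqn:true})} with $\rho=1$, $\ell=n+m$ and $LL^\top=\Sigma$ for which {\rm(C2)} holds with $2A+2$ in place of $A$.
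\end{lem}

Below, $c$ and $C$ are positive constants that depend only on $A$ and may change from line to line.
The remaining statements hold for all $n\ge n_0(A)$.

\section{Proposed criterion}
\label{sec:crit}

\subsection{Conditional Akaike information without normality}

Let $Q=|B\beta+V\xi|^2$.
Then (\ref{eqn:def}) reads
$$
\cAI=E\big[m\log(2\pi D)+\log\det\Rt+Q/D\big].
$$
We first replace $Q$ by a statistic with the same mean.
Write the GLS estimator in the full model as $\tilde\beta=\beta+J\xi$.
By (C2), the statistic $\tilde\sigma_r^2=\nu^{-1}\sum_uU_{ur}U^*_{ur}$ is unbiased for $\sigma_r^2$.
Write it as $\xi^\top H_r\xi$ with $H_r$ symmetric, and put
$$
\widehat Q=|B\tilde\beta|^2+\sum_r\kappa_r\tilde\sigma_r^2,\qquad
\kappa_r=\sum_{l:\,r(l)=r}(V^\top V-J^\top B^\top BJ)_{ll}.
$$
The difference $W=Q-\widehat Q$ equals $2\beta^\top\Gamma\xi+\xi^\top\Omega\xi$ for the known matrices
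$$
\Gamma=B^\top(V-BJ),\qquad \Omega=V^\top V-J^\top B^\top BJ-\sum_r\kappa_rH_r .
$$
The choice of $\kappa_r$ gives
\begin{equation}
\label{eqn:EW}
E(W)=\sum_l\Omega_{ll}\sigma^2_{r(l)}=0 .
\end{equation}
Thus $\cAI=E(\IC_0)+\Delta$, where
$$
\IC_0=m\log(2\pi D)+\log\det\Rt+\widehat Q/D,\qquad \Delta=E(W/D).
$$
It remains to estimate $\Delta$.
KSK evaluate such expectations through the chi-squared distribution of $D$ and its independence of $\hat\beta_j$.
Neither property is available under (\ref{eqn:true}).

\subsection{Evaluation of cAI}

We show that, up to a very small error, $\Delta$ depends on $F_r$ only through its characteristic function $\varphi_r$ near the origin.
Let $h=h(A)>0$ be a sufficiently small constant, specified in the Appendix, and define
$$
v_r(x)=-(\log\varphi_r)''(x),\qquad |x|\le h .
$$
Then $v_r(0)=\sigma_r^2$, and $v_r$ is constant if $F_r$ is normal.
We regard $\vt=(\beta,v_1,\dots,v_\rho)$ as the parameter.

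Let $\Wc$ be the set of $w\in\mathbb R^n$ for which $t=L^\top w$ satisfies $\max_l|t_l|\le h$.
For $w\in\Wc$, and for any tuples $\vt,\vt^*$ consisting of a $p$-vector and $\rho$ complex $C^2$ functions on $[-h,h]$, define
\begin{align*}
\Lambda_w(\vt)&=\ii w^\top X\beta-\sum_l\int_0^{t_l}(t_l-x)v_{r(l)}(x)\,\dd x,\qquad
\mu_w(\vt)=\Big(\ii\int_0^{t_l}v_{r(l)}(x)\,\dd x\Big)_{l\le\ell},\\
\Phi_w(\vt,\vt^*)&=2\beta^\top\Gamma\mu_w(\vt^*)+\mu_w(\vt)^\top\Omega\mu_w(\vt^*)+\sum_l\Omega_{ll}\{v^*_{r(l)}(t_l)-v^*_{r(l)}(0)\}.
\end{align*}
The maps $\Lambda_w$ and $\mu_w$ are linear.
Finally, define a finite measure on $\mathbb R^n$ by
$$
\Pi=\int_0^{\sqrt n}\Nc(0,2sM/n)\,\dd s .
$$

\begin{thm}
\label{thm:eval}
Under {\rm(C1)} and {\rm(C2)}, uniformly in $\theta\in\Theta_4$,
$$
|\Delta-\Delta^*|\le Ce^{-c\sqrt n},\qquad\text{where}\quad
\Delta^*=\int_\Wc e^{\Lambda_w(\vt)}\Phi_w(\vt,\vt)\,\Pi(\dd w).
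$$
\end{thm}

\subsection{Estimation of cAI}

We next need many independent and almost unbiased estimators of $\vt$.
Put $K=\lfloor\sqrt\nu/4\rfloor$, which is of order $\sqrt n$.
Form $K+2$ disjoint blocks of $2K$ cells each; this uses at most half of the cells.
Within one block, number the cells $1,\dots,2K$.
Let $\hat\beta$ be the average of their $\check\beta_u$, and let
\begin{equation}
\label{eqn:vhat}
\hat v_r(x)=-\frac{\ii}{K}\sum_{u=1}^K\sum_{k=0}^{K-1}Y_{uk}'(x),\qquad
Y_{uk}(x)=U^*_{u+k,r}\,e^{\ii xU_{u+k,r}}\prod_{u'=u}^{u+k-1}\big(1-e^{\ii xU_{u'r}}\big).
\end{equation}
The sum over $k$ takes the place of the division by a characteristic function in Kotlarski's formula.
It works even though the cells are not identically distributed.

\begin{lem}
\label{lem:block}
Assume {\rm(C2)} and put $\epsilon_n=K^32^{-K}$.
For $|x|\le h$ and derivatives of order $d=0,1,2$, uniformly in $\theta\in\Theta_4$,
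\begin{gather*}
E(\hat\beta)=\beta,\qquad |E\hat v_r^{(d)}(x)-v_r^{(d)}(x)|\le C\epsilon_n,\qquad \|\hat v_r^{(d)}(x)\|_1\le C,\\
\|\hat\beta-\beta\|_2+\|\hat v_r(x)-v_r(x)\|_2\le CK^{-1/2}.
\end{gather*}
On $\Theta_8$, also $\|\hat v_r^{(d)}(x)-v_r^{(d)}(x)\|_2\le CK^{-1/2}$.
\end{lem}

Let $\vt_1,\dots,\vt_{K+2}$ be the estimators $(\hat\beta,\hat v_1,\dots,\hat v_\rho)$ from the $K+2$ blocks.
The unused cells supply a median-of-means pilot.
Split them into groups of $\lceil n^{1/4}\rceil$ cells, discarding any remainder, and average $\check\beta_u$ and $U_{ur}U^*_{ur}$ in each group.
Take coordinatewise medians over the groups and truncate them to $[-A,A]$.
Denote the result by $\vt_0=(\beta_0,\sigma^2_{01},\dots,\sigma^2_{0\rho})$, with each $\sigma^2_{0r}$ viewed as a constant function.

The proposed criterion is
\begin{equation}
\label{eqn:IC}
\IC=\IC_0+\widehat\Delta,\qquad
\widehat\Delta={\rm Re}\int_\Wc e^{\Lambda_w(\vt_0)}\,S_w\,\Phi_w(\vt_{K+1},\vt_{K+2})\,\Pi(\dd w),
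\end{equation}
where
$$
S_w=\sum_{k=0}^K\frac1{k!}\prod_{a=1}^k\Lambda_w(\vt_a-\vt_0).
$$

\begin{thm}
\label{thm:main}
Assume {\rm(C1)} and {\rm(C2)}.
For overspecified and underspecified candidates alike,
$$
\sup_{\theta\in\Theta_4}|E(\IC)-\cAI|\le Ce^{-c\sqrt n}.
$$
Moreover, $\sup_{\Theta_4}E|\widehat\Delta|\le C$ and $\sup_{\Theta_8}E(\widehat\Delta-\Delta)^2\le Cn^{-1/2}$.
\end{thm}

The last bound shows that, with eighth moments, the noise added by the correction vanishes on the scale of an AIC penalty.
The integral in (\ref{eqn:IC}) may be computed by independent Monte Carlo draws of $(s,w)$, which does not change the bias.
By Lemma \ref{lem:normal}, Theorem \ref{thm:main} covers the normal model of KSK under (C1) alone.
Table \ref{tab:bias} compares the results.

\begin{table}[htbp]
\centering
\caption{Order of the bias in estimating cAI}
\label{tab:bias}
\begin{tabular}{lccc}
\toprule
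&\multicolumn{2}{c}{Normal, known variance ratios}&Unknown $F_1,\dots,F_\rho$\\
&Overspecified&Underspecified&Any candidate\\
\midrule
KSK, analytic&$n^{-1}$&$n^{-1}$&not covered\\
KSK, bootstrap&$n^{-2}$&$n^{-1}$&not covered\\
$\IC$ in (\ref{eqn:IC})&$e^{-c\sqrt n}$&$e^{-c\sqrt n}$&$e^{-c\sqrt n}$\\
\bottomrule
\end{tabular}
\end{table}

\section{Application to small area estimation}
\label{sec:sae}

Suppose a population consists of $q$ areas and follows the NERM
$$
Y_{ik}=x_{ik}^\top\beta+b_i+\ep_{ik}\qquad(i=1,\dots,q;\ k=1,\dots,N_i),
$$
where $\ep_{ik}\sim F_1$ and $b_i\sim F_2$ are all independent.
The vector $y$ contains the first $n_i$ units of each area, so $n=\sum_in_i$.
Candidates are fitted with $R=I$ and $G=\psi I$, where $\psi$ need not equal $\sigma_2^2/\sigma_1^2$.

We treat both targets of prediction considered by KSK.
At the unit level, $\yt$ lists the unsampled responses and $\Rt=I$.
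At the area level, $\yt$ lists their $q$ area means and $\Rt={\rm diag}\{1/(N_i-n_i)\}$.
We assume the following.

\begin{itemize}
\item[(N)] $p\le A$, $0<\psi\le A$, $1\le n_i\le A$, $1\le N_i-n_i\le A$, $|x_{ik}|\le A$ and $X^\top X\ge A^{-1}nI$.
At least $q/A$ areas have $n_i\ge2$.
\end{itemize}

The design may be unbalanced, and no relation between sampled and unsampled covariates is required.

\begin{lem}
\label{lem:nerm}
For every candidate and both targets, {\rm(N)} implies {\rm(C1)} and {\rm(C2)}, with $A$ replaced by a larger constant that depends only on $A$.
\end{lem}

Theorem \ref{thm:main} therefore applies.
The next theorem shows that its rate is optimal for each of these designs.

\begin{thm}
\label{thm:lower}
Assume {\rm(N)}, and let $A$ exceed a certain absolute constant.
For every candidate, both targets and $k=4,8$,
$$
e^{-C\sqrt n}\le\inf_T\sup_{\theta\in\Theta_k}|E(T)-\cAI|\le e^{-c\sqrt n},
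$$
where the infimum is over all statistics $T=T(y)$ that have a finite mean throughout $\Theta_k$.
\end{thm}

All distributions used for the lower bound have $\beta=0$ and the same first eight moments.
The bound thus persists when $\beta$, both variances and both kurtoses are known.

\section{Discussion}
\label{sec:dis}

We have reduced the bias in estimating cAI under covariate shift from polynomial order to $e^{-c\sqrt n}$, while dropping the assumptions of normality and known variance ratios.
In the NERM this order cannot be improved.
Both bounds come from one balance.
In the representation $D^{-1}=\int_0^\infty e^{-sD}\dd s$, the value $s$ has weight about $e^{-cs}$, and it involves frequencies of $F_r$ away from zero with probability about $e^{-cn/s}$.
The product is largest when $s$ is of order $\sqrt n$.

Several questions remain.
The constants $c$ and $C$ do not match, and the lower bound says nothing about the normal subfamily.
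The criterion depends on $A$ through $h$ and the truncation of the pilot.
Its guarantees are for large $n$, and we have not studied it numerically.
Finally, the fit uses a fixed $G$, as in the theorems of KSK.
Substituting an estimate of $G$ changes the target (\ref{eqn:def}), and the optimal bias for that target with unknown $F_r$ is not determined here.

\appendix
\section{Appendix}

Rosenthal's inequality gives $\|U_{ur}\|_k,\|U^*_{ur}\|_k\le C$ on $\Theta_k$.
Since $|1-e^{\ii x}|\le|x|$, there is $h_0=h_0(A)\in(0,1]$ such that, on $\Theta_4$,
\begin{equation}
\label{eqn:h0}
|1-\varphi_r(x)|\le1/2,\qquad \|1-e^{\ii xU_{ur}}\|_2\le1/2\qquad(|x|\le h_0).
\end{equation}
Hence $v_r$ is well defined and $C^2$ on $[-h_0,h_0]$, with $|v_r|,|v_r'|,|v_r''|\le C$.
Let $\eta=\eta(A)$ be the constant chosen in Step 1 of Section \ref{app:main}, which does not depend on $h$.
We fix $h\le h_0$ so small that $|v_r(x)-\sigma_r^2|\le\eta$ for $|x|\le h$.

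We also record some consequences of (C1) and (C2).
The matrix $\Sigma^{1/2}M\Sigma^{1/2}$ is an orthogonal projection of rank $n-p_j$.
So $L^\top ML$ and $L_1^\top ML_1$ have this rank, with nonzero eigenvalues in $[A^{-1},A]$, and $X^\top MX\le AnI$.
Next, $\|J\|^2\le A^2/n$ and $|\kappa_r|\le Cn$, and $\|H_r\|\le A^2/\nu$ because the cells are disjoint.
It follows that
\begin{equation}
\label{eqn:norms}
\|\Gamma\|\le C\sqrt n,\qquad\|\Omega\|\le C,\qquad \|Q\|_2+\|W\|_2\le Cn .
\end{equation}

\subsection{Proof of Lemma \ref{lem:normal}}

Let $\nu=\lfloor n/(p+1)\rfloor\ge n/(2A+2)$ and $P=(X^\top\Sigma^{-1}X/\nu)^{1/2}$, so that $\|P^{-1}\|^2\le A$.
Stack $\nu$ copies of $P$ above $n-\nu p\ge\nu$ zero rows.
This matrix has the same Gram matrix as $\Sigma^{-1/2}X$, so it equals $O\Sigma^{-1/2}X$ for some orthogonal $O$.
Let the first $n$ components of $\xi$ be $O\Sigma^{-1/2}(y-X\beta)$.
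Let the last $m$ be $\yt-E(\yt|y)$, transformed by a known matrix to have covariance $\sigma^2I$.
All components are then independent $\Nc(0,\sigma^2)$, and $LL^\top=\Sigma$.

A cell consists of the indices of one copy of $P$ and one zero row.
Take $\check\beta_u$ to be $P^{-1}$ times the corresponding $p$ coordinates of $O\Sigma^{-1/2}y$, and take $U_{u1}=U^*_{u1}$ to be its coordinate at the zero row.
\hfill$\Box$

\subsection{Proof of Theorem \ref{thm:eval}}

We first bound the lower tail of $D$.
Put $d=n-p_j\ge n/2$, and let $\xi_{(1)}$ collect the components of type 1.
Condition on the other components.
As $L_1$ has full row rank, $y=L_1(\xi_{(1)}+z)$ for a fixed vector $z$.
Hence $nD\ge A^{-1}|O(\xi_{(1)}+z)|^2$, where the $d$ rows of $O$ are an orthonormal basis of the range of $L_1^\top ML_1$.

By the Cauchy--Binet formula, some $d\times d$ minor of $O$ has absolute value at least $2^{-\ell/2}$.
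Conditioning also on the coordinates outside this minor shows that $O\xi_{(1)}$ has a density bounded by $A^d2^{\ell/2}\le C^d$.
A ball of radius $\sqrt{Anx}$ in $\mathbb R^d$ has volume at most $(2\pi eAnx/d)^{d/2}$.
Therefore $P(D\le x)\le(C_1x)^{d/2}$ for all $x>0$, with $C_1=C_1(A)$.
For $x_0=1/(4C_1)$,
$$
E(D^{-2};\,D\le x_0)\le\sum_{k\ge0}4^{k+1}x_0^{-2}\,2^{-d}2^{-kd/2}\le C2^{-d}.
$$
Consequently
\begin{equation}
\label{eqn:neg}
\|D^{-1}\|_2\le C,\qquad \|D^{-1}e^{-\sqrt nD}\|_2\le Ce^{-c\sqrt n}.
\end{equation}
Together with (\ref{eqn:norms}) and $E(D)<\infty$, this shows that $\cAI$, $E(\IC_0)$ and $\Delta$ are finite.

The characteristic function of $\Nc(0,2sM/n)$ at $y$ is $e^{-sD}$, so $\int e^{\ii w^\top y}\Pi(\dd w)=(1-e^{-\sqrt nD})/D$.
By (\ref{eqn:norms}), (\ref{eqn:neg}) and Fubini's theorem,
$$
\Big|\Delta-\int E(We^{\ii w^\top y})\,\Pi(\dd w)\Big|\le Cne^{-c\sqrt n}.
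$$
For $s\le\sqrt n$ and $w\sim\Nc(0,2sM/n)$, each $t_l$ is centered normal with variance at most $2A/\sqrt n$.
Thus $\Pi(\Wc^c)\le2\ell\sqrt n\exp\{-h^2\sqrt n/(4A)\}$.
Since $E|W|\le Cn$, restricting the integral to $\Wc$ changes it by at most $Ce^{-c\sqrt n}$.

Now let $w\in\Wc$.
Taylor's formula for $\log\varphi_r$ gives $E(e^{\ii w^\top y})=e^{\Lambda_w(\vt)}$.
With $\mu=\mu_w(\vt)$, differentiation of $\log\varphi_r$ gives
$$
\frac{E(\xi_le^{\ii t_l\xi_l})}{E(e^{\ii t_l\xi_l})}=\mu_l,\qquad
\frac{E(\xi_l^2e^{\ii t_l\xi_l})}{E(e^{\ii t_l\xi_l})}=\mu_l^2+v_{r(l)}(t_l).
$$
By independence,
$$
E(We^{\ii w^\top y})=e^{\Lambda_w(\vt)}\Big\{2\beta^\top\Gamma\mu+\mu^\top\Omega\mu+\sum_l\Omega_{ll}v_{r(l)}(t_l)\Big\}.
$$
By (\ref{eqn:EW}), the expression in braces is $\Phi_w(\vt,\vt)$.
\hfill$\Box$

\subsection{Proof of Lemma \ref{lem:block}}

Statistics from different cells are independent, which gives the claims about $\hat\beta$.
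Fix $r$ and omit it from the notation.
Put $\chi_u(x)=E(e^{\ii xU_u})$ and $\mu(x)=-\ii\varphi'(x)/\varphi(x)$, so that $v=-\ii\mu'$.
Let $\xi_l$ be the component shared by $U_u$ and $U_u^*$.
Then $\xi_l$, $U_u-\xi_l$ and $U^*_u-\xi_l$ are independent and centered, so $E(U_u^*e^{\ii xU_u})=\mu(x)\chi_u(x)$.
The sum over $k$ now telescopes:
$$
\sum_{k=0}^{K-1}E(Y_{uk})=\mu\sum_{k=0}^{K-1}\chi_{u+k}\prod_{u'=u}^{u+k-1}(1-\chi_{u'})
=\mu-\mu\prod_{u'=u}^{u+K-1}(1-\chi_{u'}).
$$
The functions $\mu$ and $\chi_u$ and their first three derivatives are bounded by $C$, and $|1-\chi_u|\le1/2$ by (\ref{eqn:h0}).
By Leibniz's rule, the first three derivatives of the last term are at most $CK^32^{-K}$ in modulus.
Fourth moments justify differentiating three times under the expectation.
This proves the bias bound.

The derivative $Y_{uk}^{(d+1)}$ is a sum of $(k+1)^{d+1}$ products of independent factors, one from each of the cells $u,\dots,u+k$.
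In each product, one factor has modulus $|U^*||U|^a$ and at most three others have modulus $|U|^a$, with exponents $a\le d+1$.
All remaining factors have the form $1-e^{\ii xU}$.
By (\ref{eqn:h0}) and H\"older's inequality,
\begin{equation}
\label{eqn:Y}
\|Y_{uk}^{(d+1)}(x)\|_\gamma\le C(k+1)^32^{-k}
\end{equation}
for $\gamma\in\{1,2\}$, provided $\gamma(d+2)\le4$ on $\Theta_4$, or $\gamma(d+2)\le8$ on $\Theta_8$.
Summing over $k$ with $\gamma=1$ gives the $L^1$ bound.

For fixed $k$, the variables $Y_{uk}$ and $Y_{u'k}$ are independent when $|u-u'|>k$.
So whenever (\ref{eqn:Y}) holds with $\gamma=2$, the standard deviation of $\hat v^{(d)}(x)$ is at most
$$
C\sum_{k\ge0}\{(2k+1)/K\}^{1/2}(k+1)^32^{-k}\le CK^{-1/2}.
$$
This covers $d=0$ on $\Theta_4$ and $d\le2$ on $\Theta_8$.
Adding the bias completes the proof.
\hfill$\Box$

\subsection{Proof of Theorem \ref{thm:main}}
\label{app:main}

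Let $\cal G$ consist of the $p$ rows of $\Gamma$ and the diagonal of $\Omega$.
By (\ref{eqn:norms}), each $g\in\cal G$ has $|g|\le C\sqrt n$.
With $t=L^\top w$, define two functions of $w$ by
$$
z=|X^\top w|+|t|^2,\qquad
\zeta=|t|^2+\sum_{g\in\cal G}\Big\{\sum_r\Big|\sum_{l:\,r(l)=r}g_lt_l\Big|+\sum_l|g_l|t_l^2\Big\}.
$$

\medskip\noindent{\it Step 1: two integrals.}
Put $c_0=1/(24A^4)$.
We claim that there is $\eta=\eta(A)>0$ for which the first of the following bounds holds, and that the second holds for any $C_2=C_2(A)$:
\begin{equation}
\label{eqn:int}
\int(1+z)\,\zeta\,e^{-c_0|t|^2+7\eta z}\,\dd\Pi\le C,\qquad \int\zeta\,e^{C_2z}\,\dd\Pi\le e^{C\sqrt n}.
\end{equation}
Fix $s\le\sqrt n$ and let $w\sim\Nc(0,2sM/n)$.
The covariance matrix of $t$ has $n-p_j$ nonzero eigenvalues, all in $[2s/(An),2As/n]$, and that of $X^\top w$ is at most $2AsI_p$.
Each sum $\sum_{r(l)=r}g_lt_l$ is therefore normal with variance at most $Cs$.
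Also $\|t_l^2\|_4\le Cs/n$ and $\sum_l|g_l|\le Cn$.
Hence $\|1+z\|_4+\|\zeta\|_4\le C(1+s)$.
Further,
$$
E(e^{-2c_0|t|^2})\le\{1+8c_0s/(An)\}^{-(n-p_j)/2}\le e^{-cs},\qquad
E(e^{a|X^\top w|})\le Ce^{Ca^2s}\quad(a\ge0).
$$
If $7\eta\le c_0/2$, H\"older's inequality with four factors bounds the mean of the first integrand by $C(1+s)^2\exp(-cs+C\eta^2s)$, with constants not depending on $\eta$.
For small $\eta$ this is integrable over $s>0$, which proves the first bound.
The second follows in the same way from $E(e^{4C_2|t|^2})\le(1-16AC_2s/n)^{-n/2}\le e^{Cs}$, valid for large $n$.

\medskip\noindent{\it Step 2: the factor $\Phi_w$.}
Fix $w\in\Wc$.
For random $C^2$ functions $f_r$ with $f_r(0)=0$, we have
$$
\sum_lg_lf_{r(l)}(t_l)=\sum_rf_r'(0)\sum_{l:\,r(l)=r}g_lt_l+\sum_lg_l\int_0^{t_l}(t_l-x)f''_{r(l)}(x)\,\dd x .
$$
For $g\in\cal G$ and $\gamma\in\{1,2\}$, Minkowski's inequality bounds the $L^\gamma$ norm of this sum by
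$\zeta\sup_{r,x}\{\|f_r'(0)\|_\gamma+\|f_r''(x)\|_\gamma\}$.
We apply this with $f_r(x)=\ii\int_0^xv_r^*$ to the coordinates of $\Gamma\mu_w(\vt^*)$, and with $f_r=v_r^*-v_r^*(0)$ to the last term of $\Phi_w$.
For the middle term we use $\|\Omega\|\le C$ and $\|\mu_w(\vt^*)\|_2\le|t|\sup_{r,x}\|v^*_r(x)\|_2$.

For a random or deterministic tuple $\vt^*$, write
$$
[\vt^*]_\gamma=\|\beta^*\|_2+\sup_{r,\,|x|\le h}\big\{\|v^*_r(x)\|_2+\|(v^*_r)'(x)\|_\gamma+\|(v^*_r)''(x)\|_\gamma\big\}.
$$
If $\vt^\circ$ and $\vt^*$ are independent, the two bilinear terms of $\Phi_w(\vt^\circ,\vt^*)$ thus have $L^\gamma$ norm at most $C\zeta[\vt^\circ]_\gamma[\vt^*]_\gamma$.
The linear term has norm at most $C\zeta[\vt^*]_\gamma$.

Put $\Phi=\Phi_w(\vt,\vt)$ and $\widehat\Phi=\Phi_w(\vt_{K+1},\vt_{K+2})$.
Independence gives $E\widehat\Phi=\Phi_w(E\vt_{K+1},E\vt_{K+2})$.
Changing one argument at a time and using Lemma \ref{lem:block}, we get
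\begin{equation}
\label{eqn:Phi}
|\Phi|+\|\widehat\Phi\|_1\le C\zeta,\qquad |E\widehat\Phi-\Phi|\le C\epsilon_n\zeta,\qquad
\|\widehat\Phi-\Phi\|_2\le CK^{-1/2}\zeta,
\end{equation}
where the last bound is on $\Theta_8$.

\medskip\noindent{\it Step 3: the pilot.}
Let $\Ec$ be the event that $|\beta_0-\beta|\le\eta$ and $|\sigma_{0r}^2-\sigma_r^2|\le\eta$ for all $r$.
Each coordinate of a group average is unbiased with variance at most $Cn^{-1/4}$.
For large $n$ it is therefore within $\eta/A$ of its target with probability at least $3/4$.
There are at least $cn^{3/4}$ independent groups, and all targets lie in $[-A,A]$.
Hoeffding's inequality gives $P(\Ec^c)\le C\exp(-cn^{3/4})$.

A distribution with density at most $A$ has variance at least $1/(12A^2)$, and (C1) gives $|L_1^\top w|^2\ge|t|^2/A^2$.
So on $\Ec$,
\begin{equation}
\label{eqn:pilot}
|e^{\Lambda_w(\vt_0)}|=\exp\Big(-\frac12\sum_l\sigma^2_{0r(l)}t_l^2\Big)\le\exp(-c_0|t|^2+\eta z).
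\end{equation}

\medskip\noindent{\it Step 4: the exponential series.}
In this step, expectations and norms are conditional on the pilot, which is independent of the blocks, and we suppose that $\Ec$ occurs.
Put $\lambda=\Lambda_w(\vt-\vt_0)$ and $\lambda_a=\Lambda_w(\vt_a-\vt_0)$.
For any tuple,
$$
\|\Lambda_w(\vt^*)\|_2\le z\max\Big\{\|\beta^*\|_2,\ \sup_{r,x}\|v^*_r(x)\|_2\Big\}.
$$
The choice of $h$ and Lemma \ref{lem:block} then give, for large $n$,
$$
|\lambda|\le2\eta z,\quad |E\lambda_a-\lambda|\le C\epsilon_nz,\quad
\|\lambda_a-\lambda\|_2\le CK^{-1/2}z,\quad \|\lambda_a\|_2\le3\eta z .
$$
The $\lambda_a$ are independent, and
$$
\prod_{a=1}^k\lambda_a-\lambda^k=\sum_{a=1}^k\lambda^{a-1}(\lambda_a-\lambda)\prod_{a'=a+1}^k\lambda_{a'} .
$$
Divide by $k!$, sum over $k\le K$, and use $\sum_{k>K}|\lambda|^k/k!\le2^{-K}e^{2|\lambda|}$.
This yields
$$
|ES_w-e^\lambda|\le C\epsilon_n(1+z)e^{6\eta z},\qquad
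\|S_w-e^\lambda\|_2\le CK^{-1/2}(1+z)e^{6\eta z}.
$$
Independence also gives $\|S_w\|_2\le e^{3\eta z}$.

The variables $S_w$ and $\widehat\Phi$ are independent, and $e^{\Lambda_w(\vt_0)}e^\lambda=e^{\Lambda_w(\vt)}$.
Combine these bounds with (\ref{eqn:Phi}) and (\ref{eqn:pilot}), and integrate using the first bound in (\ref{eqn:int}), which also justifies Fubini's theorem.
The number $\Delta^*$ is real by the symmetry $w\mapsto-w$.
We conclude that, conditionally on any pilot value in $\Ec$,
\begin{equation}
\label{eqn:good}
|\Delta^*|+\|\widehat\Delta\|_1\le C,\qquad |E\widehat\Delta-\Delta^*|\le C\epsilon_n,\qquad
\|\widehat\Delta-\Delta^*\|_2\le CK^{-1/2},
\end{equation}
where the last bound is on $\Theta_8$.

\medskip\noindent{\it Step 5: conclusion.}
On $\Ec^c$, the truncation of the pilot still gives $|e^{\Lambda_w(\vt_0)}|\,\|S_w\|_2\le e^{C_2z}$ conditionally, for some $C_2=C_2(A)$.
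By (\ref{eqn:Phi}) and the second bound in (\ref{eqn:int}), the conditional $L^1$ norm of $\widehat\Delta$ is at most $e^{C\sqrt n}$.
On $\Theta_8$ the same holds for its conditional $L^2$ norm.
By Step 3, the event $\Ec^c$ contributes at most $C\exp(-cn^{3/4})$ to each of the moments in (\ref{eqn:good}).
These bounds therefore hold unconditionally.

Finally, $E(\IC)-\cAI=E\widehat\Delta-\Delta$, $K\ge c\sqrt n$ and $\epsilon_n\le Ce^{-c\sqrt n}$.
All three assertions now follow from Theorem \ref{thm:eval}.
\hfill$\Box$

\subsection{Proof of Lemma \ref{lem:nerm}}

Let $\xi$ list all $\ep_{ik}$ and $b_i$, so that $\ell\le Cn$.
Then $L_1L_1^\top=I$, $LL^\top=I+ZZ^\top$ and $\Sigma=I+\psi ZZ^\top$, with $\|Z\|^2\le A$.
The matrices $\Zt$, $\Lt$ and $\Rt^{-1}$ have bounded norm, and $\|X\|+\|\Xt\|\le C\sqrt n$.
Since $X(j)^\top\Sigma^{-1}X(j)\ge cnI$, we get $\|\Psi\|\le C$, and (C1) follows.

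Choose $\delta=\delta(A)>0$ so small that, after any $\delta n$ or fewer areas are deleted, some area with $n_i\ge2$ remains and the remaining rows of $X$ have Gram matrix at least $nI/(2A)$.
For every unit vector $e$, some remaining row $x$ then has $(x^\top e)^2\ge1/(2A)$.
Taking $e$ orthogonal to the rows already selected, we find $p$ rows whose determinant is at least $(2A)^{-p/2}$ in absolute value.
The matrix of these rows has a bounded inverse.
Applying that inverse to the $p$ responses gives an unbiased linear estimator of $\beta$ with bounded coefficients.

To build a cell, choose two such estimators $\check\beta,\check\beta^*$ and one area $i$ with $n_i\ge2$, deleting the areas used after each choice.
Put $\check\beta_u=\check\beta$ and
$$
U_{u1}=U_{u2}=Y_{i1}-x_{i1}^\top\check\beta,\qquad
U^*_{u1}=Y_{i1}-Y_{i2}-(x_{i1}-x_{i2})^\top\check\beta^*,\qquad
U^*_{u2}=Y_{i2}-x_{i2}^\top\check\beta^*.
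$$
The pair of type 1 shares only $\ep_{i1}$, and the pair of type 2 shares only $b_i$, with coefficient 1 in each case.
A cell uses at most $2p+1$ areas, so we obtain $\lfloor\delta n/(2p+1)\rfloor$ disjoint cells.
\hfill$\Box$

\subsection{Proof of Theorem \ref{thm:lower}}

The upper bound follows from Theorem \ref{thm:main} and Lemma \ref{lem:nerm}.
For the lower bound it suffices to treat $\Theta_8$, and we take $\beta=0$.
We perturb $F_1$ and $F_2$ so that one coefficient of the distribution of $y$ is unchanged when a shift is moved from the errors to the random effect.
The corresponding coefficient of cAI does change.

\medskip\noindent{\it Step 1: the family.}
Let $f$ be the convolution of the Laplace density $e^{-|x|}/2$ with the density proportional to $\{\sin(x/10)/x\}^{10}$.
Then $f\le1/2$, $f$ is symmetric with finite eighth moment, and $f(x+\alpha)\le e\,f(x)$ for $|\alpha|\le1$.
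Its characteristic function $\varphi$ is proportional to $(1+t^2)^{-1}$ times the tenfold convolution of the indicator of $[-1/10,1/10]$.
Thus $\varphi\ge0$, and $\varphi(t)=0$ for $|t|\ge1$.
There are absolute constants $t_0,C_0>0$ with $\varphi(t)\ge e^{-C_0t^2}$ for $|t|\le t_0$.

Put $\bar n=\max_in_i$ and $\omega=\bar n+2$, and define
$$
f_1(x)=f(x)\cos(\omega x),\qquad f_2(x)=f(x)\cos(\bar n\omega x).
$$
Their Fourier transforms are $\{\varphi(t-\omega)+\varphi(t+\omega)\}/2$ and $\{\varphi(t-\bar n\omega)+\varphi(t+\bar n\omega)\}/2$.
Both are nonnegative and vanish near zero, so the moments of $f_1$ and $f_2$ of orders $0,\dots,8$ vanish.
For $\alpha\in\{-1,0,1\}$ and $|\delta_1|,|\delta_2|\le1/3$, let $F_1$ and $F_2$ have the respective densities
$$
f(x)+\delta_1f_1(x+\alpha),\qquad f(x)+\delta_2f_2(x-\alpha).
$$
These are probability densities bounded by 1, with the same first eight moments as $f$.
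The family lies in $\Theta_8$ once $A\ge\int x^8f(x)\,\dd x$.

\medskip\noindent{\it Step 2: one coefficient of the bias.}
Integrating out the unsampled errors replaces $Q$ by
$$
\overline Q(y,b)=|\Rt^{-1/2}(\Zt b-\Psi y)|^2+m\int x^2f(x)\,\dd x .
$$
For both targets, $\Zt^\top\Rt^{-1}\Zt={\rm diag}(N_i-n_i)$.
The bias of $T$ is the mean of
$$
H(y,b)=T(y)-m\log(2\pi D)-\log\det\Rt-\overline Q(y,b)/D .
$$
This is a sum of terms, each a function of $y$ times a monomial in $b$ of degree at most two.
Each term is integrable at $\delta_1=\delta_2=0$, by (\ref{eqn:neg}) and the assumption on $T$.

Expand the joint density of $b$ and the sampled errors in powers of $\delta_1,\delta_2$.
Every signed density in this expansion is bounded in modulus by a multiple of the unperturbed density.
The bias is therefore a polynomial ${\cal B}_\alpha(\delta_1,\delta_2)$ of degree at most $n$ in each variable.
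Let $c_\alpha$ be its coefficient of $\delta_1^{\bar n}\delta_2$.
Markov's inequality states that $\sup|P'|\le3n^2\sup|P|$ on $[-1/3,1/3]$ for every polynomial $P$ of degree at most $n$.
Applying it $\bar n+1$ times gives
\begin{equation}
\label{eqn:markov}
|c_\alpha|\le(3n^2)^{\bar n+1}\sup_{\theta\in\Theta_8}|E(T)-\cAI| .
\end{equation}

The coefficient $c_\alpha$ is a sum over areas $i$ and sets $S$ of $\bar n$ sampled units.
The term $(i,S)$ is the integral of $H$ against a signed product density.
That density has the factor $f_2(\cdot-\alpha)$ for $b_i$, the factor $f_1(\cdot+\alpha)$ for each error in $S$, and $f$ elsewhere.

Suppose first that $S$ contains at most $\bar n-1$ units of area $i$.
Multiply the signed density by a monomial in $b$ of degree at most two, and consider the signed measure that it induces for $y$.
The Fourier transform of this measure at $w$ is a product over the latent variables.
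Put $w_{i\cdot}=\sum_{k\le n_i}w_{ik}$.
The product of the factors for the errors of area $i$ vanishes unless $|w_{i\cdot}|\le(\bar n-1)\omega+\bar n$.
The factor for $b_i$ is a multiple of a derivative, of order at most two, of the transform of $f_2(\cdot-\alpha)$ at $w_{i\cdot}$.
It vanishes unless
$$
|w_{i\cdot}|\ge\bar n\omega-1=(\bar n-1)\omega+\bar n+1 .
$$
So the induced measure is zero, and the term $(i,S)$ vanishes.

In the remaining terms, $n_i=\bar n$ and $S$ is the whole sample from area $i$.
Let $P_i$ be the corresponding signed measure at $\alpha=0$.
The substitution $b_i\mapsto b_i+\alpha$, $\ep_{ik}\mapsto\ep_{ik}-\alpha$ $(k\le n_i)$ leaves $y$ unchanged.
Hence, with $e_i$ the $i$th unit vector,
$$
c_\alpha=\sum_{i:\,n_i=\bar n}\int H(y,b+\alpha e_i)\,\dd P_i .
$$
The second difference in $\alpha$ eliminates $T$:
\begin{equation}
\label{eqn:diff}
c_1-2c_0+c_{-1}=-2\sum_{i:\,n_i=\bar n}(N_i-n_i)I_i,\qquad I_i=\int D^{-1}\,\dd P_i .
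\end{equation}
By (\ref{eqn:markov}) and (\ref{eqn:diff}), it is enough to prove that every $I_i$ is at least $e^{-C\sqrt n}$.

\medskip\noindent{\it Step 3: a lower bound for $I_i$.}
Let $\widehat P_i(w)=\int e^{\ii w^\top y}\dd P_i$.
This is a product of nonnegative Fourier transforms, so it is nonnegative.
Since $\int D^{-1}\dd|P_i|<\infty$, Fubini's theorem gives
\begin{equation}
\label{eqn:I}
I_i=\int_0^\infty E\{\widehat P_i(w_s)\}\,\dd s,\qquad w_s\sim\Nc(0,2sM/n).
\end{equation}
Let $1_i\in\mathbb R^n$ indicate the sampled units of area $i$.
The vector $L^\top(\omega1_i)$ equals $\omega$ at the sampled errors of area $i$, $\bar n\omega$ at $b_i$, and zero elsewhere.
Therefore
\begin{equation}
\label{eqn:peak}
\widehat P_i(\omega1_i+u)\ge2^{-\bar n-1}\exp(-C_0|L^\top u|^2)\qquad\text{if }\max_l|(L^\top u)_l|\le t_0 .
\end{equation}

The range of $M$ is the orthogonal complement of the columns of $X(j)$.
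Let $w_*$ be the orthogonal projection of $\omega1_i$ onto this range.
By (N),
$$
|w_*-\omega1_i|^2=\omega^2\,1_i^\top X(j)\{X(j)^\top X(j)\}^{-1}X(j)^\top1_i\le C/n .
$$
The nonzero eigenvalues of $M$ are at least $\|\Sigma\|^{-1}$, so $w_*^\top M^+w_*\le C$, where $M^+$ is the Moore--Penrose inverse.
Define the symmetric set
$$
\Kc=\{u:\ \max_l|(L^\top u)_l|\le t_0/2,\ |L^\top u|^2\le C_3\sqrt n\}.
$$
Let $\sqrt n/2\le s\le\sqrt n$.
The $\ell\le Cn$ coordinates of $L^\top w_s$ are centered normal with variance at most $C/\sqrt n$.
Hence $P(w_s\in\Kc)\ge1/2$ for a suitable $C_3=C_3(A)$ and large $n$.
Translating the normal density on the range of $M$, and using the symmetry of $\Kc$ together with $\cosh\ge1$, we obtain
$$
P(w_s\in w_*+\Kc)\ge\exp\Big(-\frac{n\,w_*^\top M^+w_*}{4s}\Big)P(w_s\in\Kc)\ge e^{-C\sqrt n}.
$$
For large $n$, (\ref{eqn:peak}) shows that $\widehat P_i\ge e^{-C\sqrt n}$ on $w_*+\Kc$.
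Since $\widehat P_i\ge0$, we may restrict (\ref{eqn:I}) to these $s$ and $w_s$.
This gives $I_i\ge e^{-C\sqrt n}$, as required.
\hfill$\Box$

\section*{References}
{\small
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}
\item Battese, G.E., Harter, R.M. and Fuller, W.A. (1988). An error-components model for prediction of county crop areas using survey and satellite data. {\it J. Amer. Statist. Assoc.} 83, 28--36.
\item Greven, S. and Kneib, T. (2010). On the behaviour of marginal and conditional AIC in linear mixed models. {\it Biometrika} 97, 773--789.
\item Hall, P. and Maiti, T. (2006). Nonparametric estimation of mean-squared prediction error in nested-error regression models. {\it Ann. Statist.} 34, 1733--1750.
\item Halmos, P.R. (1946). The theory of unbiased estimation. {\it Ann. Math. Statist.} 17, 34--43.
\item Kawakubo, Y. and Kubokawa, T. (2014). Modified conditional AIC in linear mixed models. {\it J. Multivariate Anal.} 129, 44--56.
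\item Kawakubo, Y., Sugasawa, S. and Kubokawa, T. (2018). Conditional Akaike information under covariate shift with application to small area estimation. {\it Canad. J. Statist.} 46, 316--335. arXiv:1501.03889.
\item Koltchinskii, V. and Li, M. (2023). Functional estimation in high-dimensional and infinite-dimensional models. arXiv:2310.16129.
\item Kotlarski, I. (1967). On characterizing the gamma and the normal distribution. {\it Pacific J. Math.} 20, 69--76.
\item Li, T. and Vuong, Q. (1998). Nonparametric estimation of the measurement error model using multiple indicators. {\it J. Multivariate Anal.} 65, 139--165.
\item Liang, H., Wu, H. and Zou, G. (2008). A note on conditional AIC for linear mixed-effects models. {\it Biometrika} 95, 773--778.
\item Rabinowicz, A. and Rosset, S. (2020). Assessing prediction error at interpolation and extrapolation points. {\it Electron. J. Statist.} 14, 272--301.
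\item Sarkar, A., Mukherjee, G. and Yano, K. (2026). Empirical Bayes predictive density estimation under covariate shift in large imbalanced linear mixed models. arXiv:2603.27984.
\item Sawa, T. (1972). Finite-sample properties of the $k$-class estimators. {\it Econometrica} 40, 653--680.
\item Vaida, F. and Blanchard, S. (2005). Conditional Akaike information for mixed-effects models. {\it Biometrika} 92, 351--370.
\item Wakaki, H. and Yanagihara, H. (2025). Complete bias modification of model risk based on KL divergence. Technical Report 25-08, Hiroshima Statistical Research Group.
\item Yanagihara, H. and Fujisawa, H. (2012). Iterative bias correction of the cross-validation criterion. {\it Scand. J. Statist.} 39, 116--130.
\item Yanagihara, H., Kamo, K. and Tonda, T. (2011). Second-order bias-corrected AIC in multivariate normal linear models under non-normality. {\it Canad. J. Statist.} 39, 126--146.
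\item Yu, D., Zhang, X. and Yau, K.K.W. (2018). Asymptotic properties and information criteria for misspecified generalized linear mixed models. {\it J. R. Statist. Soc. B} 80, 817--836.
\item Zheng, N., Cadigan, N. and Thorson, J.T. (2024). A unifying theory for the evaluation of conditional Akaike information for mixed-effects models. arXiv:2411.14185.
\end{list}}

\end{document}
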